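# An individual stableness of resistance model for callback data with unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

**Summary**

Callback methods for nonignorable nonresponse assume that the association between outcome and response is the same in successive calls. Unobserved differences in willingness can destroy this property even when no individual changes, because the willing leave the pool first. We require stableness only of each individual. The dimension of the heterogeneity, its distribution and its dependence on the outcome are left unspecified. Under bridge and completeness conditions, two calls and two noisy questionnaire items identify the outcome distribution, although both items are missing for every nonrespondent. One item does not suffice, however many calls are made. For replicate items we obtain a variational formula that needs no bridge. When resistance is analytic in a latent trait, order $\log n$ yes/no questions are necessary and sufficient for uniform root-$n$ estimation. We also derive the efficient influence function and an estimator that is asymptotically normal without rate conditions on the bridge estimates. A third call identifies the share of people who would never respond.

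## 1. Introduction

When the decision to answer a survey depends on the answer, the outcome distribution is not identified without further information. Instrumental variables (Sun et al., 2018) and shadow variables (Miao and Tchetgen Tchetgen, 2016) supply such information. They must be known for nonrespondents, however, and under unit nonresponse very little is.

Callback data, which record the attempt at which each unit responded, offer another route. Alho (1990), Kim and Im (2014), Qin and Follmann (2014) and Guan et al. (2018) used logistic response models with slopes common to the calls. Miao, Li, Zhang and Sun (2025) found the nonparametric content of this idea. Their *stableness of resistance* assumption equates the odds ratio between outcome and response in the first two calls, and it identifies the full-data distribution. Li et al. (2026) extended the result to missing covariates with a known census distribution. Wang et al. (2026) studied inequality measures under the common-slope model.

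The argument for stableness concerns individuals: a person's reluctance should not change between two nearby calls. The assumption concerns populations, and the population reached by the second call has been selected by the first. In the discrete choice model with which Miao et al. motivate the assumption, the two notions agree because the outcome and covariates determine the latent factor exactly. Once the outcome has noise of its own, they generally disagree. Li et al. (2026, Section 3.1) note that even a stratum of people who always respond can violate the assumption. They suggest richer measurements as a partial remedy.

Existing treatments of latent resistance restrict its distribution. They use a hard-core class (Drew and Fuller, 1980), joint normality (Peress, 2010; Chen et al., 2018; Lafférs et al., 2026), or a parametric latent trait model (Matei and Ranalli, 2015). We ask what individual stableness identifies without such a model, and make three contributions.

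First, we determine how much measurement is needed. Individual stableness alone imposes no restriction on a finite table, and one noisy item does not help. Two conditionally independent items identify the outcome distribution from two calls (Theorem 1). Neither item is observed for nonrespondents, and no census information is used.

Second, we remove the bridge condition for replicate items and bound the error when completeness also fails (Theorem 2). This covers finite questionnaires measuring a continuous trait, and it yields the order of the questionnaire length needed for root-$n$ estimation (Theorem 3).

Third, we develop the semiparametric theory (Theorems 4 and 5). The efficient influence function of Miao et al. is the special case without heterogeneity.

Several of our tools come from elsewhere. Bridge functions and completeness are taken from proximal causal inference (Miao et al., 2018; Cui et al., 2024), where the proxies are observed in both treatment arms. Here one arm is entirely unobserved. The moment structure of logit probabilities is familiar in fixed-effects models (Davezies et al., 2021), and Theorem 2 is related to the capture–recapture bound of Chao (1987). For finitely many distinct latent classes, Theorem 1 could also be assembled from a latent class decomposition (Hu, 2008) and the theorem of Miao et al. Our argument never recovers the latent variable and applies on any latent space. Kernel estimation of bridges, and the pairing of weak and strong errors, follow Kallus et al. (2021), Ghassami et al. (2022) and Bennett et al. (2022).

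Section 2 describes the obstacle and Section 3 proves identification. Section 4 treats replicate items, and Section 5 treats efficient estimation. Section 6 gives two uses of a third call, and Section 7 discusses limitations. Proofs not given in the text are in the supplementary material at the end.

## 2. Preliminaries and challenges to identification

Let $X$ be fully observed covariates. Let $(Y,W,Z)$ be questionnaire answers, observed together when the unit responds. We call $Y$ the outcome and $W,Z$ the items; each may be a vector or absent. Let $U$ be unobserved and put $V=(X,Y,U)$. All variables take values in standard Borel spaces.

Let $R_k$ indicate response by call $k$, with $R_0=0$, and put $I_k=R_k-R_{k-1}$ for $k\geq1$. Unless stated otherwise there are two calls, and $I_0=1-R_2$. We observe $n$ independent copies of the observed data $O$, and $\hat E$ is the sample mean.

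**Example 1.** Half of a population responds at once. The other half responds with probability $1/2$ at each call. A binary answer equals one with probability $0.8$ in the first group and $0.2$ in the second, independently of response within groups. Nobody's resistance changes. Yet the odds ratio between answer and response is $6$ at the first call and $1$ at the second.

We therefore place stableness at the level of $V$:

$$
\pi_k(V)=P(R_k=1\mid R_{k-1}=0,V)=\operatorname{expit}\{A_k(X)+\Gamma(V)\}. \tag{1}
$$

The functions $A_k$ and $\Gamma$ and the law of $V$ are unknown. The model of Miao et al. has $U$ absent. With $U$ present, (1) is too weak to be used alone. For a survey with $K$ calls, let $T$ be the call at which the unit responds, with $T=K+1$ for nonrespondents.

**Proposition 1.** *Let $X$ be absent and let $(Y,T,W)$ have any law on a finite product set with positive cell probabilities. This law is generated by a model in which $U$ takes $K+1$ values, (1) holds for all $k\le K$, and $W$ is independent of $T$ given $V$. If, for each $y$, the table $P(Y=y,T=t,W=w)$ has rank $K+1$, then so does the table $P(W=w\mid Y=y,U=u)$.*

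The cells with $T=K+1$ can thus be varied freely, keeping their total fixed. Neither further calls nor a single full-rank measurement of $U$ improves on the worst-case bounds.

## 3. Identification under an individual stableness assumption

### 3.1 The assumptions

**Assumption 1.**

(i) Individual stableness: (1) holds for $k=1,2$, where $A_1,A_2$ are finite and have bounded difference.

(ii) Positivity: $-\infty<\Gamma(V)\le\infty$ and $P(R_2=0\mid X)>0$ almost surely.

The value $\Gamma=\infty$ describes people who always respond. Define the individual resistance and the call effect by

$$
\omega=\exp\{-A_1(X)-\Gamma(V)\},\qquad \lambda=\exp\{A_1(X)-A_2(X)\}.
$$

Then $\pi_1=1/(1+\omega)$ and $\pi_2=1/(1+\lambda\omega)$. Let $\mathcal Q$ be the set of functions $q(X,Y,W)$ with $E(R_2q^2)<\infty$.

**Assumption 2.**

(i) Measurement: $W$, $Z$ and $(R_1,R_2)$ are mutually independent given $V$.

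(ii) Bridge: some $q\in\mathcal Q$ satisfies $E(q\mid V)=\omega$.

(iii) Completeness: if $a(V)$ is square integrable and $E\{a(V)\mid X,Y,Z\}=0$, then $a(V)=0$.

The outcome may affect response directly, interact with $U$, and affect both items. If the variable of interest is related to response only through $U$, it may itself serve as $Z$, with $Y$ absent. One additional item is then enough. When $U,W,Z$ are all absent, Assumption 2 reduces to a moment condition on $\omega$.

**Example 2.** If $Y,U,W,Z$ are finite and $X$ is absent, (ii) and (iii) hold when the laws of each item given $(y,u)$ are linearly independent over $u$.

For a continuous example, let $\Gamma=\Gamma_0(X,Y)+\gamma U$, $W=U+\varepsilon_W$ and $Z=\beta U+\varepsilon_Z$, with independent errors and $\beta\ne0$. Subject to integrability, a multiple of $\exp(-A_1-\Gamma_0-\gamma W)$ is a bridge. Completeness holds if the characteristic function of $\varepsilon_Z$ has no zeros.

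### 3.2 Nonparametric identification

The usual equation for a weighting bridge is $E\{R_1(1+q)-1\mid X,Y,Z\}=0$. It is unusable here, because it conditions on answers that nonrespondents never give. The second call supplies a replacement.

**Proposition 2.** *Under Assumption 1,*

$$
E(I_1-\lambda I_2\mid V)=\pi_1\pi_2,\qquad E(I_2\mid V)=\pi_1\pi_2\,\omega,\qquad E(I_0\mid V)=\lambda\pi_1\pi_2\,\omega^2. \tag{2}
$$

*Proof.* Use $1-\pi_1=\pi_1\omega$ and $1-\pi_2=\lambda\pi_2\omega$. ∎

Apart from the factor $\lambda$, each quantity in (2) is $\omega$ times the preceding one. The first step involves only respondents, so it can be learned and then repeated to reach the nonrespondents.

For a bounded positive function $\ell(X)$ and $q'\in\mathcal Q$, put

$$
G_1=(I_1-\ell I_2)q'-I_2,\qquad G_2=\ell I_2q'-I_0,
$$

and consider the observed-data equations

$$
E(G_1\mid X,Y,Z,R_2=1)=0,\qquad E(G_2\mid X)=0. \tag{3}
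$$

**Theorem 1.** *Under Assumptions 1 and 2, the law of $(X,Y,Z,R_1,R_2)$ is identified. More precisely:*

*(a) The pair $(\lambda,q)$ solves (3).*

*(b) Every solution $(\ell,q')$ has $\ell\ge\lambda$ almost surely, with equality if $q'\ge0$. Thus $\lambda$ is the smallest $\ell$ for which (3) is solvable.*

*(c) For every solution with $\ell=\lambda$, the function $q'$ is a bridge, and for all bounded $g$,*

$$
E\{g(X,Y,Z)\}=E\{(R_2+\lambda I_2q')\,g(X,Y,Z)\}. \tag{4}
$$

*Proof.* Write $c=E(q'\mid V)$. By (2) and Assumption 2(i),

$$
\begin{aligned}
E(G_1\mid V,Z)&=\pi_1\pi_2\,[\{1+(\lambda-\ell)\omega\}c-\omega],\\
E(G_2\mid V,Z)&=\pi_1\pi_2\,\omega\,(\ell c-\lambda\omega).
\end{aligned} \tag{5}
$$

Both vanish when $\ell=\lambda$ and $c=\omega$, which proves (a).

Now let $(\ell,q')$ solve (3). Since $G_1=0$ for nonrespondents, $E(G_1\mid X,Y,Z)=0$. The first line of (5) is a square-integrable function of $V$, so completeness gives

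$$
\{1+(\lambda-\ell)\omega\}c=\omega. \tag{6}
$$

It follows that $\ell c-\lambda\omega=(\ell-\lambda)(1+\lambda\omega)c$. The second equation of (3) becomes

$$
E\{(\ell-\lambda)(1-\pi_1)c\mid X\}=0. \tag{7}
$$

The factor $1-\pi_1$ is positive exactly when $\omega>0$, and $P(\omega>0\mid X)>0$. On $\{\ell<\lambda\}$, equation (6) forces $c>0$ wherever $\omega>0$. By (7), the event $\{\ell<\lambda\}$ is null.

If $q'\ge0$, then $c\ge0$, and (6) again forces $c>0$ wherever $\omega>0$. Now (7) gives $\ell=\lambda$. This proves (b).

Finally, if $\ell=\lambda$, then (6) gives $c=\omega$. Hence $E(G_2\mid V,Z)=0$, and $E(I_0g)=E(\lambda I_2q'g)$. This identifies the nonrespondents' law and proves (c). ∎

The result is explicit when $X,Y$ are absent and $U,W,Z$ have the same finite number of levels. Let $P_k$ be the table $P(Z=z,W=w,I_k=1)$. Then (2) gives

$$
P_0=\lambda P_2(P_1-\lambda P_2)^{-1}P_2.
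$$

The scalar form of this identity is equivalent to Proposition 1 of Miao et al. In the matrix form, the equation matching the nonresponse rate has poles at $\ell=\lambda+1/\omega(u)$ for $\omega(u)>0$. It has a false root between any two consecutive poles, so the selection rule in (b) is needed.

The item in Proposition 1 satisfies both the bridge and completeness conditions. The second item in Theorem 1 therefore cannot be dropped.

## 4. Replicate items and short questionnaires

### 4.1 A variational formula

Call $W$ and $Z$ *replicates* if Assumption 2(i) holds and they have the same law given $V$. Replicates can be created by design. Draw the questions independently from a pool, split them into halves, and let $U$ include the person's potential answers to the whole pool. It is enough that the draw affects neither response nor those answers.

We take $X$ absent in this section; otherwise one conditions on it. For $\ell>0$ and a set $B$ of outcome values, define the observed-data quantity

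$$
N_\ell(B)=\ell\sup_{q'}E\Big(1(Y\in B)\big[I_2\{q'(Y,W)+q'(Y,Z)\}-(I_1-\ell I_2)q'(Y,W)q'(Y,Z)\big]\Big). \tag{8}
$$

The supremum is over bounded functions. Write $|N_\ell|$ for the value on the whole outcome space, and put

$$
\delta=\lambda\inf_{q'}E\big[\pi_1\pi_2\{\omega-E(q'\mid V)\}^2\big].
$$

**Theorem 2.** *Suppose Assumption 1 holds and $W,Z$ are replicates. Then $\lambda^*=\max\{\ell:|N_\ell|\le P(R_2=0)\}$ exists, and*

$$
\sup_B\big|N_{\lambda^*}(B)-P(Y\in B,R_2=0)\big|\le\delta. \tag{9}
$$

*If Assumption 2(iii) also holds, then $\delta=0$ and $\lambda^*=\lambda$, whether or not a bridge exists. In that case the joint law of $(Y,\pi_1,\pi_2)$ is identified.*

Thus replicates identify the distribution of the individual response propensities themselves. Without completeness, the error in (9) is at most $\lambda$ times a *squared* approximation error. No rank condition or measure of ill-posedness enters.

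### 4.2 How many questions are needed

A finite questionnaire cannot be complete for a continuous trait. Theorem 2 shows that a short one can nevertheless suffice.

Let $U\in[0,1]$ be the fraction of the pool to which a person would answer yes. Let $W$ and $Z$ count the positive answers in two sets of $m$ questions, so that they are $\mathrm{Binomial}(m,U)$ replicates. For example, the questions may ask whether the person was at home at randomly chosen times, in the spirit of Politz and Simmons (1949). We do not assume that the relation between $U$ and response is known.

Fix $M>0$, $\rho>1$, $\ell_1\ge1$ and a finite outcome space with at least two points. Let $\mathcal M_m$ consist of all such models that satisfy Assumption 1 with $\lambda\le\ell_1$ and

$$
\omega=\sum_{j\ge0}a_j(Y)U^j,\qquad |a_j(y)|\le M\rho^{-j}.
$$

The coefficients are unknown and the law of $(Y,U)$ is arbitrary. Log odds linear in $U$, with outcome-specific intercepts and slopes, are included for suitable $M$.

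Let $\hat N_\ell(y)$ be the sample version of (8) at $B=\{y\}$, with the supremum restricted to

$$
q'(y,w)=\sum_{j=0}^m\alpha_j\binom wj\Big/\binom mj,\qquad |\alpha_j|\le M\rho^{-j}. \tag{10}
$$

Choose $\hat\lambda\in[0,\ell_1]$ to minimize $|\sum_y\hat N_\ell(y)-\hat EI_0|$. Put $\hat f(y)=\hat E\{R_21(Y=y)\}+\hat N_{\hat\lambda}(y)$.

**Theorem 3.** *Let $f$ be the mass function of $Y$. There are positive constants $C_0,C$, not depending on $m$ or $n$, such that*

$$
C_0(2e\rho)^{-4m}\le\inf_{\tilde f}\sup_{\mathcal M_m}E\|\tilde f-f\|_1\le\sup_{\mathcal M_m}E\|\hat f-f\|_1\le C(\rho^{-2m}+n^{-1/2}).
$$

*Uniform root-$n$ estimation is therefore possible if $m\ge(\log n)/(4\log\rho)$. It requires $m\ge(\log n)/\{8\log(2e\rho)\}-O(1)$.*

The upper bound holds for every sample size. It is uniform over continuous, discrete and degenerate heterogeneity.

## 5. Semiparametric theory and doubly robust estimation

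### 5.1 Semiparametric theory

We return to general items under Assumptions 1 and 2. The target is $\mu=E\{g(X,Y,Z)\}$. In this section $g$, $q$ and all working functions are bounded.

Put $\bar g=E(g\mid V)$, and suppose there are bounded *outcome bridges* $h_g,h_1$, functions of $(X,Y,Z)$, with

$$
E(h_g\mid V)=\omega\bar g,\qquad E(h_1\mid V)=\omega.
$$

If $g$ does not involve $Z$, one may take $h_g=gh_1$. Define

$$
b(X)=\frac{E(\pi_1\omega^2g\mid X)}{E(\pi_1\omega^2\mid X)}=\frac{E\{I_2q(g+\lambda h_g)\mid X\}}{E\{I_2q(1+\lambda h_1)\mid X\}},\qquad h=h_g-bh_1. \tag{11}
$$

The second expression for $b$ follows from (2). Our estimating function is

$$
\phi_g(\ell,q',h',b')=b'+(R_2+\ell I_2q')(g-b')-\ell h'\{(I_1-\ell I_2)q'-I_2\}.
$$

**Proposition 3.** *Let $c=E(q'\mid V)$ and $d=E(h'\mid V)$. Then*

$$
E(\phi_g\mid V)-\bar g=\pi_1\pi_2\Big[-\ell(c-\omega)\{d-\omega(\bar g-b')\}+(\ell-\lambda)\,\omega\{\omega(\bar g-b')+\ell cd\}\Big]. \tag{12}
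$$

At the true functions, the factor multiplying $\ell-\lambda$ is $\pi_1\omega^2(\bar g-b)$. It has mean zero given $X$, so the bias is of second order.

Identity (12) also gives double robustness. Consider

$$
E\{\phi_1(\ell,q',h_1',0)\mid X\}=1,\qquad E\,\phi_g(\ell,q',h_g',0)=\mu.
$$

Both equations hold at $\ell=\lambda$ if either $q'$ is a bridge or $h_1',h_g'$ are outcome bridges. If, in addition, $E(q'\mid V)$ and $E(h_1'\mid V)$ are nonnegative, then $\lambda$ is the only positive solution of the first. The two working models need not share a correct odds ratio function.

From now on $X$ is absent; finite $X$ is handled by stratification. As in Cui et al. (2024), efficiency refers to the model defined by the observed bridge equations. Here these are (3), with $\mu$ given by (4) along smooth paths of solutions through $(\lambda,q)$.

**Theorem 4.** *Suppose $\omega$ is bounded away from zero. Suppose also that no nonzero square-integrable $a(Y,Z)$ satisfies $E\{(I_1-\lambda I_2)a\mid Y,W\}=0$. Then the tangent space of this model consists of all mean-zero square-integrable functions of $O$, and the efficient influence function is*

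$$
\mathrm{IF}=\phi_g(\lambda,q,h,b)-\mu.
$$

When $U,W,Z$ are absent, $q=h_1=\omega$ and

$$
\mathrm{IF}=\{I_1(1-\lambda\omega^2)+I_2/\pi_2^2\}(g-b)+b-\mu.
$$

For $g=Y$, this is the influence function in Theorem 2 of Miao et al.

### 5.2 Root-$n$ estimation without rate conditions

Equation (3) can be severely ill-posed, so $n^{-1/4}$ convergence of the bridges cannot be expected. We do not need it.

Let $\mathcal H_W$ and $\mathcal H_Z$ be separable reproducing kernel Hilbert spaces of functions of $(Y,W)$ and $(Y,Z)$, with bounded measurable kernels. Assume that each is dense in the corresponding $L^2$ space of the respondents. Sobolev spaces on a cube, of order above half the dimension, qualify. Write $k_W,k_Z$ for the kernel sections at the observed answers, and set

$$
C_k=E(I_k\,k_Z\otimes k_W),\qquad v_g=E(I_2\,g\,k_W),\qquad \Psi(\ell,q')=\big(E(G_1k_Z),\,EG_2\big).
$$

Hats denote sample versions. Fix a compact interval $\Lambda\subset(0,\infty)$ and a radius $L$. The estimator has three steps.

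1. Let $(\hat\lambda,\hat q)$ minimize $\|\hat\Psi(\ell,q')\|+n^{-1/4}\ell$ over $\ell\in\Lambda$ and $\|q'\|\le L$. The penalty selects the smallest root.
2. Put $\hat S=\hat C_1-\hat\lambda\hat C_2$. Let $\hat h_g$ minimize $\|\hat S^*h'-\hat v_g\|^2+n^{-1/2}\|h'\|^2$, and define $\hat h_1$ likewise.
3. Compute $\hat b$ from the second expression in (11). Put $\hat h=\hat h_g-\hat b\hat h_1$ and $\hat\mu=\hat E\phi_g(\hat\lambda,\hat q,\hat h,\hat b)$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $W$ is also complete in the sense of Assumption 2(iii). Suppose $\lambda\in\Lambda$, some bridge $q\in\mathcal H_W$ has norm at most $L$, and $\mathcal H_Z$ contains outcome bridges $h_g,h_1$. Then $\hat\mu-\mu=O_p(n^{-1/2})$.*

*If the bridge is unique in $\mathcal H_W$, then*

$$
\hat\mu-\mu=\hat E(\mathrm{IF})+o_p(n^{-1/2}),
$$

*where $\mathrm{IF}$ uses the outcome bridges of smallest norm. The sample variance of the fitted $\phi_g$ is then consistent for $E(\mathrm{IF}^2)$. Under the conditions of Theorem 4, this variance is the efficiency bound.*

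## 6. Extensions

### 6.1 People who would never respond

A third call makes positivity unnecessary. Allow $\Gamma=-\infty$, that is, $\omega=\infty$, and call a unit *reachable* if $\omega<\infty$.

**Theorem 6.** *Suppose (1) holds for three calls. Suppose Assumption 2 holds among reachable units, with $(R_1,R_2,R_3)$ in (i) and $R_3$ in the definition of $\mathcal Q$. Suppose the law of $\omega$ has at least two support points in $(0,\infty)$. Then $P(\omega=\infty)$ and the measure $P\{(Y,Z)\in\cdot\,,\omega<\infty\}$ are identified. The identified set for the law of $(Y,Z)$ consists of this measure plus an arbitrary nonnegative measure of mass $P(\omega=\infty)$.*

The width of the worst-case bounds thus falls from the nonresponse rate to the share of unreachable people. The proof uses only respondents to find the bridge. It therefore also identifies the ratio of reachable units to respondents when the frame size is unknown. This is the target in removal sampling, where heterogeneity is a known source of nonidentification (Link, 2003).

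### 6.2 A single outcome with additive noise

No further items are needed in the linear discrete choice model of Miao et al., even when an error of unknown distribution is added to its outcome equation.

**Theorem 7.** *Let $Y=U+\varepsilon$, where $U$ is real and bounded and $\varepsilon$ is independent of $(U,R_1,R_2,R_3)$. Let $\pi_k=\operatorname{expit}(A_k+\gamma U)$ for $k=1,2,3$. With $A_1,A_2,A_3,\gamma$ and the laws of $U$ and $\varepsilon$ all unknown, the law of $Y$ is identified.*

## 7. Discussion

Stableness need only hold for individuals, provided that the questionnaire measures the source of resistance twice. The measurements may be noisy, have an unknown relation to resistance, and be unavailable for nonrespondents.

The results still depend on the odds ratio scale in (1). They also require that the items do not depend on the call at which they were collected, which may fail if the interview mode changes. Theorem 5 is pointwise, unlike Theorem 3, and both use known bounds on the working classes. The estimation results allow call effects to vary only over finitely many strata. Continuous covariates can be included in $Y$ in Theorem 5, at the price of assuming that their effects are stable. We have not studied numerical performance.

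## Supplementary material: proofs

### S1. Proof of Proposition 1

For $u=1,\dots,K+1$, take $A_k=k\tau$ and $\Gamma(u)=-(u-1/2)\tau$. The matrix $F_\tau$ with entries $P(T=t\mid U=u)$ has columns summing to one. It tends to the identity as $\tau\to\infty$.

Let $Q_y$ be the given table $P(Y=y,T=t,W=w)$. For large $\tau$, every $F_\tau^{-1}Q_y$ has positive entries, and it has the same total and rank as $Q_y$. Use these tables as the law of $(Y,U,W)$, and generate $T$ from $U$ by $F_\tau$. ∎

### S2. Proof of Theorem 2

Write $p_0=P(R_2=0)$ and $P_0(B)=P(Y\in B,R_2=0)$. By (2) and the replicate property,

$$
N_\ell(B)=\ell\sup_{q'}E\Big(1(Y\in B)\,\pi_1\pi_2\big[2\omega c-\{1+(\lambda-\ell)\omega\}c^2\big]\Big),\qquad c=E(q'\mid V). \tag{13}
$$

Taking $q'=0$ shows that $N_\ell\ge0$. The function $q'$ can be chosen separately on disjoint sets of outcomes, so $N_\ell$ is finitely additive. By (13), $N_\ell(B)/\ell$ is nondecreasing in $\ell$. Completing the square at $\ell=\lambda$ gives

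$$
N_\lambda\le P_0,\qquad |N_\lambda|=p_0-\delta. \tag{14}
$$

A small positive constant $q'$ shows that $|N_\lambda|>0$, so $|N_\ell|\to\infty$. As a supremum of continuous functions, $|N_\ell|$ is lower semicontinuous. Hence $\lambda^*$ exists and is at least $\lambda$.

Both $N_{\lambda^*}-N_\lambda$ and $P_0-N_\lambda$ are nonnegative additive set functions of mass at most $\delta$. Their difference is at most $\delta$ on every set, which proves (9).

Now assume completeness. A square-integrable $a(V)$ orthogonal to every $c$ satisfies $E(a\mid Y,Z)=0$, and so vanishes. The functions $c$ are therefore dense in $L^2(V)$, and remain dense under any bounded nonnegative weight.

For $0<\ell\le\lambda$, the weight $\pi_1\pi_2\{1+(\lambda-\ell)\omega\}$ is at most one. The pointwise maximizer in (13) is $\omega/\{1+(\lambda-\ell)\omega\}$. It is square integrable under this weight because $E(\pi_1\pi_2\omega^2)=p_0/\lambda$. Consequently

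$$
\frac{N_\ell(B)}{\ell}=E\left\{\frac{1(Y\in B)\,\pi_1\pi_2\omega^2}{1+(\lambda-\ell)\omega}\right\},\qquad0<\ell\le\lambda. \tag{15}
$$

In particular $\delta=0$. For $\ell>\lambda$ we have $|N_\ell|\ge(\ell/\lambda)p_0>p_0$, so $\lambda^*=\lambda$.

Equation (15) gives $\int(1+t\omega)^{-1}d\nu_B(\omega)$ for $0\le t<\lambda$, where $\nu_B$ is the finite measure $\pi_1\pi_2\omega^2P(Y\in B,d\omega)$. Analytic continuation and uniqueness of the Stieltjes transform determine $\nu_B$. The weight $\pi_1\pi_2\omega^2$ is a known positive function of $\omega>0$, so $P(Y\in B,d\omega)$ is determined on $(0,\infty)$. The mass at zero follows by subtraction from $P(Y\in B)$. ∎

### S3. Proof of Theorem 3

*Upper bound.* Let $N_\ell$ now denote the population version of $\hat N_\ell$, with the class (10). Formula (13) and monotonicity in $\ell$ still hold. So does (14), with the infimum defining $\delta$ restricted to that class.

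The variable $\binom Wj/\binom mj$ lies in $[0,1]$ and has conditional mean $U^j$. Choosing $\alpha_j=a_j(y)$ gives

$$
\delta\le\ell_1M^2\rho^{-2m}/(\rho-1)^2.
$$

Put $\zeta=\sup_{\ell\le\ell_1}\|\hat N_\ell-N_\ell\|_1+|\hat EI_0-p_0|$. The sample criterion is a linear combination of averages of $[0,1]$-valued variables. Its coefficients are bounded by constant multiples of $\rho^{-j}$ or $\rho^{-j-j'}$. These bounds are summable, so $E\zeta\le Cn^{-1/2}$ uniformly in $m$.

Comparing $\hat\lambda$ with $\lambda$ gives $\big||N_{\hat\lambda}|-p_0\big|\le\delta+2\zeta$. The vectors $N_{\hat\lambda}$ and $N_\lambda$ are ordered coordinatewise. Their $\ell^1$ distance is therefore the difference of their masses, which is at most $2\delta+2\zeta$. With (14),

$$
\|\hat N_{\hat\lambda}-P_0\|_1\le3\delta+3\zeta.
$$

The respondent part of $\hat f$ contributes a further expected error of order $n^{-1/2}$.

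*Lower bound.* Put $r=2m+1$, $\lambda=1$ and $\omega(u)=M\{1+(u/\rho)^r\}$. Let $\Delta$ be the signed measure with mass $4^{-r}(-1)^i\binom{2r}{i}$ at $i/(2r)$, for $i=0,\dots,2r$. It has total variation one and annihilates polynomials of degree below $2r$. Also

$$
\int u^{2r}d\Delta=4^{-r}(2r)!/(2r)^{2r}\ge(2e)^{-2r}.
$$

Put $\sigma=(1+\omega)^2\Delta$, so that $\|\sigma\|\le(1+2M)^2$, and label two outcome values $0$ and $1$. In the first model, give $U$ the measure $\sigma^+/\|\sigma\|$ on $\{Y=1\}$ and $\sigma^-/\|\sigma\|$ on $\{Y=0\}$. In the second model, exchange the two measures.

For $k=1,2$, the function

$$
(1+\omega)^2P(I_k=1,W=w,Z=z\mid U=u)
$$

is a polynomial of degree at most $r+2m=2r-1$. The two models therefore have the same observed-data law. Their values of $P(Y=1)$ differ by

$$
\frac{\sigma[0,1]}{\|\sigma\|}\ge\frac{M^2(2e\rho)^{-2r}}{(1+2M)^2}.
$$

The triangle inequality gives the lower bound. ∎

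### S4. Proofs of Proposition 3 and Theorem 4

We have $\phi_g=g+G_2(g-b')-\ell h'G_1$. Apply (5) and substitute $\ell c-\lambda\omega=\ell(c-\omega)+(\ell-\lambda)\omega$. This gives (12).

For Theorem 4 we verify local just identification in the sense of Chen and Santos (2018). Let $G_1,G_2$ be evaluated at the truth, and put

$$
\mathcal N=\{a(Y,Z)G_1+\beta G_2:\ a\in L^2,\ \beta\in\mathbb R\}.
$$

The probabilities $E(I_1\mid V)$ and $E(I_2\mid V)$ are bounded below, as is $q^2+(1+\lambda q)^2$. Hence $E(G_1^2\mid Y,Z,R_2=1)$ is bounded below. On nonrespondents $G_1=0$ and $G_2=-1$, so $G_2$ has positive distance from $\{aG_1\}$. It follows that $\mathcal N$ is closed. Eliminating $a$ also shows that

$$
(a,\beta)\mapsto\Big(E\{(aG_1+\beta G_2)G_1\mid Y,Z,R_2=1\},\ E\{(aG_1+\beta G_2)G_2\}\Big)
$$

is boundedly invertible on $L^\infty\times\mathbb R$.

Take a bounded mean-zero $s_0(O)$, a number $\dot\lambda$ and a bounded $\dot q(Y,W)$. We seek

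$$
dP_t=(1+ts_0+a_tG_1+\beta_tG_2)\,dP
$$

under which $(\lambda_t,q_t)=(\lambda+t\dot\lambda,q+t\dot q)$ solves (3). This is a linear system for $(a_t,\beta_t)$ whose operator at $t=0$ is the one above. For small $t$ it has a smooth solution vanishing at zero. We obtain a path in the model, with score $s$.

When $\dot\lambda=0$ and $\dot q=0$, the score is the projection of $s_0$ on $\mathcal N^\perp$. A mean-zero function orthogonal to all scores must therefore have the form $aG_1+\beta G_2$.

Differentiating (3) along the paths shows that, for all $\dot\lambda$ and $\dot q$,

$$
E\big[\{(I_1-\lambda I_2)a+\beta\lambda I_2\}\dot q\big]+\dot\lambda\,E\{I_2q(\beta-a)\}=0.
$$

The first term and the uniqueness hypothesis give $a=-\beta\lambda h_1$. The second then gives $\beta E(\pi_1\omega^2)=0$. Thus $\beta=0$ and $a=0$, and the scores are dense.

Along a smooth path, (3) gives $\mu_t=E_t\phi_g(\lambda_t,q_t,h,b)$. By (12), $E\phi_g(\lambda_t,q_t,h,b)=\mu+O(t^2)$. The derivative of $\mu_t$ is therefore $E(\mathrm{IF}\cdot s)$. ∎

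### S5. Proof of Theorem 5

Give the ball $\{\|q'\|\le L\}$ its weak topology. The set searched in the first step is then compact and metrizable. The map $\Psi$ is continuous on it, because $C_1,C_2$ are Hilbert–Schmidt. The coefficients of $\hat\Psi$ are averages of bounded Hilbert-space variables, so $\sup\|\hat\Psi-\Psi\|=O_p(n^{-1/2})$. Put $S=C_1-\lambda C_2$. By (2),

$$
\langle h',Sq'\rangle=E\{\pi_1\pi_2E(h'\mid V)E(q'\mid V)\}. \tag{16}
$$

*Step 1: consistency.* Comparison with $(\lambda,q)$ gives

$$
\|\Psi(\hat\lambda,\hat q)\|+n^{-1/4}(\hat\lambda-\lambda)\le O_p(n^{-1/2}). \tag{17}
$$

Hence $\|\Psi(\hat\lambda,\hat q)\|$ and $(\hat\lambda-\lambda)_+$ are $o_p(1)$. By compactness, $(\hat\lambda,\hat q)$ approaches $\Theta_0=\{\Psi=0,\ \ell\le\lambda\}$ in probability. Since $\mathcal H_Z$ is dense, $\Psi=0$ implies (3). By Theorem 1, every element of $\Theta_0$ has $\ell=\lambda$ and $E(q'\mid V)=\omega$.

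*Step 2: the rate for $\hat\lambda$.* Apply (12) with $g=1$, $b'=0$ and $h'=h_1$:

$$
E(G_2-\ell h_1G_1)=(\ell-\lambda)J(\ell,q'),\qquad J=E(\pi_1\pi_2\omega^2)+\ell\langle h_1,C_2q'\rangle.
$$

The left side is bounded by a constant times $\|\Psi(\ell,q')\|$. The function $J$ is continuous and equals $E(\pi_1\omega^2)>0$ on $\Theta_0$. Thus $|\hat\lambda-\lambda|\le C\|\Psi(\hat\lambda,\hat q)\|$ with probability tending to one. Substitution into (17) gives $\|\Psi(\hat\lambda,\hat q)\|=O_p(n^{-1/2})$, and hence

$$
|\hat\lambda-\lambda|+\|S(\hat q-q)\|+\|\hat S-S\|=O_p(n^{-1/2}). \tag{18}
$$

*Step 3: the outcome bridges.* By (2), density of $\mathcal H_W$ and completeness of $W$, the solutions of $S^*h'=v_g$ are exactly the outcome bridges in $\mathcal H_Z$. Let $h_g$ be the one of smallest norm. Comparison in the second step of the estimator gives

$$
\|\hat S^*\hat h_g-\hat v_g\|^2+n^{-1/2}\|\hat h_g\|^2\le O_p(n^{-1})+n^{-1/2}\|h_g\|^2.
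$$

So $\|\hat h_g\|^2\le\|h_g\|^2+o_p(1)$ and $S^*(\hat h_g-h_g)=o_p(1)$. Since $h_g$ lies in the closure of the range of $S$, it follows that $\langle\hat h_g-h_g,h_g\rangle=o_p(1)$. Expanding the square gives $\|\hat h_g-h_g\|=o_p(1)$. The same argument applies to $\hat h_1$.

The numerator and denominator in the second expression of (11) are weakly continuous in the bridge and constant on $\Theta_0$. Therefore $\hat b\to b$ in probability.

*Step 4: the bias.* Take the expectation of (12) at the fitted functions. By (16), its first term is

$$
-\hat\lambda\big\langle(\hat h_g-h_g)-\hat b(\hat h_1-h_1),\ S(\hat q-q)\big\rangle=o_p(n^{-1/2}).
$$

Its second term is $\hat\lambda-\lambda$ times

$$
E\{\pi_1\pi_2\omega^2(\bar g-\hat b)\}+\hat\lambda\langle\hat h,C_2\hat q\rangle.
$$

By Steps 1 and 3, this factor tends to $E\{\pi_1\omega^2(\bar g-b)\}=0$. By (18), the second term is also $o_p(n^{-1/2})$.

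*Step 5: the sampling term.* Write $\phi_g=\langle\theta,\xi(O)\rangle$. Here $\xi$ is the bounded Hilbert-space variable with components

$$
1,\quad R_2,\quad R_2g,\quad I_2k_W,\quad I_2gk_W,\quad I_2k_Z,\quad I_1k_Z\otimes k_W,\quad I_2k_Z\otimes k_W,
$$

and $\theta$ depends only on $(\ell,q',h',b')$. The fitted $\hat\theta$ is bounded in probability. The sequence $n^{1/2}(\hat E-E)\xi$ is tight by the central limit theorem in Hilbert space. With Step 4, this proves the root-$n$ rate.

If the bridge is unique, $\hat q\to q$ weakly in probability, and so $\hat\theta\to\theta$ weakly in probability. Bounded weakly null sequences converge to zero uniformly on compact sets. Tightness therefore gives

$$
\langle\hat\theta-\theta,(\hat E-E)\xi\rangle=o_p(n^{-1/2}),
$$

which proves the expansion.

Finally, $\hat E(\xi\otimes\xi)$ converges in norm to a compact operator. Hence $\hat E\langle\hat\theta-\theta,\xi\rangle^2=o_p(1)$, and the variance estimator is consistent. ∎

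### S6. Proof of Theorem 6

Put $\lambda_k=\exp(A_k-A_{k+1})$ and $p_k=E(I_k\mid V)$. On $\{0<\omega<\infty\}$,

$$
p_1/p_2=\lambda_1+1/\omega,\qquad p_2/p_3=\lambda_2+1/(\lambda_1\omega). \tag{19}
$$

Consider the equations requiring

$$
(I_1-\ell_1I_2)q'-I_2\quad\text{and}\quad\ell_1(I_2-\ell_2I_3)q'-I_3
$$

to have mean zero given $(Y,Z,R_3=1)$. They are solved by $(\ell_1,\ell_2,q')=(\lambda_1,\lambda_2,q)$.

For any solution, completeness makes both conditional means given $V$ vanish on reachable units. With $c=E(q'\mid V)$, this gives $c=0$ where $\omega=0$. Where $0<\omega<\infty$, it gives

$$
\lambda_1-\ell_1+\frac1\omega=\frac1c=\ell_1(\lambda_2-\ell_2)+\frac{\ell_1}{\lambda_1\omega}.
$$

Both outer expressions are affine in $1/\omega$, and they agree at two or more values. Thus $\ell_1=\lambda_1$, $\ell_2=\lambda_2$ and $c=\omega$.

Consequently $E\{I_1(1+q')g\}=E\{g\,1(\omega<\infty)\}$ for bounded $g(Y,Z)$. Neither the assumptions nor the data restrict the answers of unreachable units, so the stated set is sharp. ∎

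### S7. Proof of Theorem 7

The functions $F_k(s)=E(I_ke^{sU})$ are entire and positive on the real line. We have $E(I_ke^{itY})=F_k(it)E(e^{it\varepsilon})$, and the last factor is nonzero near $t=0$. The meromorphic ratios $r_k=F_k/F_{k+1}$, $k=1,2$, are therefore identified. By (19),

$$
r_k(s)=\lambda_k+e^{A_k}F_{k+1}(s+\gamma)/F_{k+1}(s). \tag{20}
$$

If $\gamma U$ is degenerate, then $r_1$ is constant, response is independent of $Y$, and the respondents' law is the population law. Otherwise $\log F_{k+1}$ is strictly convex and $r_k$ is strictly monotone on $\mathbb R$. The data distinguish the two cases, and we continue with the second.

Let $u_-<u_+$ be the endpoints of the support of $U$. By (20), $r_k(\pm\infty)=\lambda_k+e^{A_k+\gamma u_\pm}$. Hence

$$
r_1(\pm\infty)-\lambda_1=\lambda_1\{r_2(\pm\infty)-\lambda_2\}.
$$

These two equations determine $\lambda_1$ and $\lambda_2$. Equation (20) also gives

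$$
r_2(\gamma)=\frac{r_2(0)\{r_1(0)-\lambda_1\}}{\lambda_1\{r_2(0)-\lambda_2\}},
$$

which determines $\gamma$ by strict monotonicity.

By (2), $E\{(1-R_2)e^{sU}\}=\lambda_1e^{-A_1}F_2(s-\gamma)$. Combining this with (20),

$$
E\{(1-R_2)e^{itY}\}=\frac{\lambda_1E(I_2e^{itY})}{r_1(it-\gamma)-\lambda_1}
$$

outside a discrete set of real $t$. Continuity determines the left side everywhere, and hence the law of $Y$. ∎

## References

Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. *Biometrika* 77, 617–624.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Chao, A. (1987). Estimating the population size for capture–recapture data with unequal catchability. *Biometrics* 43, 783–791.

Chen, B., P. Li and J. Qin (2018). Generalization of Heckman selection model to nonignorable nonresponse using call-back information. *Statistica Sinica* 28, 1761–1785.

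Chen, X. and A. Santos (2018). Overidentification in regular models. *Econometrica* 86, 1771–1817.

Cui, Y., H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119, 1348–1359.

Davezies, L., X. D'Haultfœuille and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Drew, J. and W. A. Fuller (1980). Modeling nonresponse in surveys with callbacks. *Proceedings of the Section on Survey Research Methods, American Statistical Association*, 639–642.

Ghassami, A., A. Ying, I. Shpitser and E. Tchetgen Tchetgen (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. *Proceedings of AISTATS*.

Guan, Z., D. H. Leung and J. Qin (2018). Semiparametric maximum likelihood inference for nonignorable nonresponse with callbacks. *Scandinavian Journal of Statistics* 45, 962–984.

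Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *Journal of Econometrics* 144, 27–61.

Kallus, N., X. Mao and M. Uehara (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Kim, J. K. and J. Im (2014). Propensity score adjustment with several follow-ups. *Biometrika* 101, 439–448.

Lafférs, L., J. M. Mintal and I. Sutóris (2026). Correcting for nonignorable nonresponse bias in ordinal observational survey data. arXiv:2602.07704.

Li, X., N. Ying, K. Q. Li, X. Shi and W. Miao (2026). Correcting nonignorable nonresponse bias in turnout estimation using callback data. *Political Analysis*. arXiv:2504.14169.

Link, W. A. (2003). Nonidentifiability of population size from capture–recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

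Matei, A. and M. G. Ranalli (2015). Dealing with non-ignorable nonresponse in survey sampling: a latent modeling approach. *Survey Methodology* 41. arXiv:1207.4385.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Miao, W., X. Li, P. Zhang and B. Sun (2025). A stableness of resistance model for nonresponse adjustment with callback data. *Journal of the Royal Statistical Society, Series B* 87. arXiv:2112.02822.

Miao, W. and E. Tchetgen Tchetgen (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* 103, 475–482.

Peress, M. (2010). Correcting for survey nonresponse using variable response propensity. *Journal of the American Statistical Association* 105, 1418–1430.

Politz, A. and W. Simmons (1949). An attempt to get the "not at homes" into the sample without callbacks. *Journal of the American Statistical Association* 44, 9–16.

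Qin, J. and D. A. Follmann (2014). Semiparametric maximum likelihood inference by using failed contact attempts to adjust for nonignorable nonresponse. *Biometrika* 101, 985–991.

Sun, B., L. Liu, W. Miao, K. Wirth, J. Robins and E. Tchetgen Tchetgen (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statistica Sinica* 28, 1965–1983.

Wang, X., C. Wang, T. Yu and P. Li (2026). Semiparametric inference for inequality measures under nonignorable nonresponse using callback data. arXiv:2601.10501.
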